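# Covariance Expressions for Multi-Fidelity Sampling from a Single Pair Sum: A Short Proof for Multi-Output, Multi-Statistic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the covariance expressions of Dixon, Warner, Bomarito, and Gorodetsky for Monte Carlo mean, variance, and Sobol main effect variance estimators on arbitrarily overlapping sample sets. The original derivation treats each pair of statistics separately and evaluates 27 patterns of shared samples. Here, expanding one square shows that each estimator is a sample average minus a multiple of the same sum over pairs of distinct samples. That pair sum is uncorrelated with every sample average, so it remains only to count shared samples and shared pairs. All of the original expressions follow, with no added hypotheses.

**Key words.** multi-fidelity sampling, approximate control variates, estimator covariance, Sobol indices

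## 1. Introduction

Multi-fidelity methods lower the cost of Monte Carlo (MC) estimation by combining a few runs of an expensive model with many runs of cheaper ones. Examples include multi-fidelity MC [11], approximate control variates (ACV) [5], and the multi-level best linear unbiased estimator [13]. Their optimal weights and sample allocations depend on the covariances between estimators that share some of their inputs.

Several special cases of these covariances have been derived separately. For scalar means, see [11] for nested sample sets and [1] for general ones. Vector means on nested sets appear in the recent work [2]. Scalar variance estimators are treated on nested sets in [12] and on a common set in [9], and related formulas for a sample and its population are given in [10]. Covariance estimators on a common set are studied in [3] and, by computer algebra, in [14].

The main result of Dixon, Warner, Bomarito, and Gorodetsky [4, Props. 3.1–3.15] allows arbitrary overlaps. It gives the covariances between multi-output mean and variance estimators, and between single-output variance and main effect (ME) variance estimators. Their proof [4, Apps. F–K] expands each covariance involving a quadratic estimator into a triple or quadruple sum and sorts the terms by which indices coincide. There are 6 cases for two variances, 2 for a mean and a variance, 11 for two MEs, and 8 for an ME and a variance. The cases are evaluated, counted, and recombined, using auxiliary Kronecker and Hadamard identities for multiple outputs. We know of no other published proof of the full result.

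The principle behind our proof is classical and due to Hoeffding [6, 7]: a symmetric statistic splits into uncorrelated parts that involve one sample, two samples, and so on. Equations (3.9) and (3.12) below are instances of his decomposition, and the scalar sample variance is a textbook example in the theory of U-statistics [8]. The general theory proceeds by symmetrizing each kernel, separating its diagonal, and computing its projections as conditional expectations. We need none of these steps and invoke no result of that theory.

Our contribution is the proof, which has two parts. First, one algebraic identity shows that the variance estimator and all ME estimators of a model have the *same* two-sample part, up to a scalar. Second, this part is a sum of products of centered factors, so its covariances can be read off directly. One short probabilistic calculation therefore replaces the four case analyses of [4].

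Section 2 defines the estimators, and Section 3 contains the complete proof. Section 4 checks one formula on an exactly solvable example.

## 2. Background

This section fixes the notation and recalls the estimators of [4].

### 2.1. Notation

For random vectors, $\operatorname{Cov}[\mathbf X,\mathbf Y]=\mathbb E[(\mathbf X-\mathbb E\mathbf X)(\mathbf Y-\mathbb E\mathbf Y)^T]$. The Kronecker and element-wise products are $\otimes$ and $\circ$, and $\mathbf X^{\otimes2}=\mathbf X\otimes\mathbf X$. Entries of $\mathbb R^{D^2}$ are indexed by pairs, so that $(\mathbf X\otimes\mathbf Y)_{(a,b)}=X_aY_b$. The column of $D$ ones is $\mathbf 1_D$.

Let $\omega^{(1)},\omega^{(2)},\dots$ be independent copies of a *sample* $\omega$. For mean and variance estimation, $\omega$ is a model input $\mathbf x\in\mathbb R^I$. For sensitivity analysis, $\omega=(\mathbf x,\mathbf y_1,\dots,\mathbf y_I)$, where $\mathbf y_u$ keeps the $u$-th coordinate of $\mathbf x$ and redraws the others. The dependence within one sample plays no role in the proof.

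A sample set is identified with its finite, deterministic set of indices. Throughout, $\mathcal N$ and $\mathcal M$ are arbitrary nonempty sample sets, and
$$N=|\mathcal N|,\qquad M=|\mathcal M|,\qquad P=|\mathcal N\cap\mathcal M|.$$
For a function $\mathbf p$ of one sample, write
$$\mathbf p^{(s)}=\mathbf p(\omega^{(s)}),\qquad \bar{\mathbf p}(\mathcal N)=\frac1N\sum_{s\in\mathcal N}\mathbf p^{(s)}.$$
We drop the argument $\mathcal N$ when only one set is involved.

### 2.2. Monte Carlo Estimators

The models are $\mathbf f_0,\dots,\mathbf f_K:\mathbb R^I\to\mathbb R^D$, and $\mathbf f_i$ without an argument means $\mathbf f_i(\mathbf x)$. Put
$$\boldsymbol\mu_i=\mathbb E[\mathbf f_i],\qquad \boldsymbol\phi_i=\mathbf f_i-\boldsymbol\mu_i,\qquad \mathbf g_i=\boldsymbol\phi_i^{\otimes2}.$$
The mean estimator and the flattened variance estimator are
$$\mathbf Q_{\mu,i}(\mathcal N)=\bar{\mathbf f}_i,\qquad \mathbf Q_{V,i}(\mathcal N)=\frac1{N-1}\sum_{s\in\mathcal N}\big(\mathbf f_i^{(s)}-\bar{\mathbf f}_i\big)^{\otimes2}.\tag{2.1}$$
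For $D=1$, the ME variance estimator for input $u$ is
$$Q_{i,u}(\mathcal N)=\frac1N\sum_{s\in\mathcal N}f_i(\mathbf x^{(s)})f_i(\mathbf y_u^{(s)})-(\bar f_i)^2,\tag{2.2}$$
and $\mathbf Q_{i,\mathbf x}=(Q_{i,1},\dots,Q_{i,I})^T$.

We assume only what gives each formula a meaning. A variance estimator uses at least two samples. The models, and the functions whose covariances occur in the formula, are square integrable.

### 2.3. Multi-Output Approximate Control Variates

Given sample sets $\mathcal Z_0,\mathcal Z_1^*,\mathcal Z_1,\dots,\mathcal Z_K^*,\mathcal Z_K$, an ACV estimator adds to $\mathbf Q_0(\mathcal Z_0)$ a matrix-weighted sum of the discrepancies
$$\boldsymbol\Delta_i=\mathbf Q_i(\mathcal Z_i^*)-\mathbf Q_i(\mathcal Z_i),\qquad i=1,\dots,K.\tag{2.3}$$
Here $\mathbf Q_i$ is one of the estimators above, or a stack of them. The optimal weights are determined by $\operatorname{Cov}[\boldsymbol\Delta_i,\boldsymbol\Delta_j]$ and $\operatorname{Cov}[\mathbf Q_0(\mathcal Z_0),\boldsymbol\Delta_i]$; see [4, 5].

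## 3. Estimator Covariance Expressions

Section 3.1 contains the only probabilistic argument of the proof. Sections 3.2 and 3.3 apply it to the estimators, and Section 3.4 passes to the discrepancies.

### 3.1. Setup and Summary

Table 1 locates each result of [4] in this paper. For stacked estimators we state the diagonal blocks and one off-diagonal block. The other follows from $\operatorname{Cov}[\mathbf Y,\mathbf X]=\operatorname{Cov}[\mathbf X,\mathbf Y]^T$.

*Table 1. Where the propositions of [4] are proved.*

| Estimators | Propositions of [4] | Proved here in |
|---|---|---|
| Mean; variance; mean and variance | 3.1, 3.4, 3.7 | Proposition 3.2 |
| ME; ME and variance | 3.10, 3.13 | Proposition 3.3 |
| Discrepancies of all five types | the other ten | Proposition 3.4 |

Define the **pair sum** of model $i$, taken over ordered pairs, by
$$\mathbf T_i(\mathcal N)=\sum_{s,t\in\mathcal N,\ s\ne t}\boldsymbol\phi_i^{(s)}\otimes\boldsymbol\phi_i^{(t)}.$$
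Expanding a square and separating the terms with $s=t$ gives
$$(\bar{\boldsymbol\phi}_i)^{\otimes2}=\frac{\bar{\mathbf g}_i}{N}+\frac{\mathbf T_i}{N^2}.\tag{3.1}$$

As in [4], let $\mathbf A_{ij}=\operatorname{Cov}[\mathbf f_i,\mathbf f_j]$ and
$$\mathbf V_{ij}=\mathbf A_{ij}^{\otimes2}+\big(\mathbf 1_D^T\otimes\mathbf A_{ij}\otimes\mathbf 1_D\big)\circ\big(\mathbf 1_D\otimes\mathbf A_{ij}\otimes\mathbf 1_D^T\big).$$
Write $\sigma_{ab}$ for the entries of $\mathbf A_{ij}$. In row $(a,b)$ and column $(c,d)$, the three Kronecker products have entries $\sigma_{ac}\sigma_{bd}$, $\sigma_{ad}$, and $\sigma_{bc}$. The definition therefore says
$$(\mathbf V_{ij})_{(a,b),(c,d)}=\sigma_{ac}\sigma_{bd}+\sigma_{ad}\sigma_{bc}.\tag{3.2}$$

**Proposition 3.1 (Covariance between Averages and Pair Sums).** *For any square-integrable vector functions $\mathbf p,\mathbf q$ of one sample,*
$$\operatorname{Cov}[\bar{\mathbf p}(\mathcal N),\bar{\mathbf q}(\mathcal M)]=\frac{P}{NM}\operatorname{Cov}[\mathbf p,\mathbf q],\tag{3.3}$$
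$$\operatorname{Cov}[\bar{\mathbf p}(\mathcal N),\mathbf T_j(\mathcal M)]=\mathbf 0,\tag{3.4}$$
$$\operatorname{Cov}[\mathbf T_i(\mathcal N),\mathbf T_j(\mathcal M)]=P(P-1)\,\mathbf V_{ij}.\tag{3.5}$$

*Proof.* We may assume that $\mathbf p$ and $\mathbf q$ are centered. Each entry of a summand of $\bar{\mathbf p}$, $\bar{\mathbf q}$, $\mathbf T_i$, or $\mathbf T_j$ is then a product of centered factors on distinct samples, and has mean zero.

Multiply two such entries. No sample occurs in more than two factors, so by independence and Cauchy–Schwarz the expectation exists and factors over the samples. A sample that occurs only once contributes a factor of zero. Hence *two summands are uncorrelated unless they use exactly the same samples.*

In (3.3), this leaves one term for each of the $P$ shared samples. In (3.4), it leaves nothing, since one summand uses one sample and the other uses two. In (3.5), each of the $P(P-1)$ ordered pairs $(s,t)$ of distinct shared samples is matched by $(s,t)$ and by $(t,s)$. In row $(a,b)$ and column $(c,d)$, these two matches contribute $\sigma_{ac}\sigma_{bd}$ and $\sigma_{ad}\sigma_{bc}$, whose sum is (3.2). ∎

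### 3.2. Mean and Variance Estimation

In this subsection the number of outputs $D$ is arbitrary.

> **Required covariances.** Besides $\mathbf A_{ij}$ and $\mathbf V_{ij}$, we use
> $$\mathbf B_{ij}=\operatorname{Cov}[\mathbf f_i,\mathbf g_j],\qquad \mathbf W_{ij}=\operatorname{Cov}[\mathbf g_i,\mathbf g_j].$$

**Proposition 3.2 (Mean and Variance Estimators).** *For all fidelities $i,j$,*
$$\operatorname{Cov}[\mathbf Q_{\mu,i}(\mathcal N),\mathbf Q_{\mu,j}(\mathcal M)]=\frac P{NM}\mathbf A_{ij},\tag{3.6}$$
$$\operatorname{Cov}[\mathbf Q_{\mu,i}(\mathcal N),\mathbf Q_{V,j}(\mathcal M)]=\frac P{NM}\mathbf B_{ij},\tag{3.7}$$
$$\operatorname{Cov}[\mathbf Q_{V,i}(\mathcal N),\mathbf Q_{V,j}(\mathcal M)]=\frac P{NM}\mathbf W_{ij}+\frac{P(P-1)}{N(N-1)M(M-1)}\mathbf V_{ij}.\tag{3.8}$$

*Proof.* The variance estimator is unchanged when $\mathbf f_i$ is replaced by $\boldsymbol\phi_i$. Thus (3.1) gives
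$$\mathbf Q_{V,i}=\frac N{N-1}\Big(\bar{\mathbf g}_i-(\bar{\boldsymbol\phi}_i)^{\otimes2}\Big)=\bar{\mathbf g}_i-\frac{\mathbf T_i}{N(N-1)}.\tag{3.9}$$
Since $\mathbf Q_{\mu,i}=\bar{\mathbf f}_i$, Proposition 3.1 yields all three formulas. ∎

### 3.3. Sensitivity Analysis

Now let $D=1$, as in [4], so that $V_{ij}=2A_{ij}^2$. Define $\mathbf r_i,\mathbf o_i\in\mathbb R^I$ by
$$r_{i,u}=f_i(\mathbf x)f_i(\mathbf y_u)-2\mu_if_i(\mathbf x),\qquad o_{i,u}=f_i(\mathbf x)f_i(\mathbf y_u)-f_i(\mathbf x)^2.$$

> **Required covariances.** The blocks defined in [4, §3.3] are
> $$\mathbf R_{ij}=\operatorname{Cov}[\mathbf r_i,\mathbf r_j],\qquad \mathbf S_{ij}=\operatorname{Cov}[\mathbf o_i,\mathbf r_j],\qquad \mathbf O_{ij}=\operatorname{Cov}[\mathbf o_i,\mathbf o_j],$$
> $$\mathbf E_{ij}=\operatorname{Cov}[\mathbf r_i,g_j],\qquad \mathbf C_{ij}=\operatorname{Cov}[\mathbf o_i,g_j],$$
> $$\mathbf U_{ij}=A_{ij}^2\mathbf 1_I\mathbf 1_I^T,\qquad \mathbf U_{ij,0}=A_{ij}^2\mathbf 1_I.$$
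> The block written $\{\underline{\mathbf S}^T\}_{ij}$ there is $\mathbf S_{ji}^T=\operatorname{Cov}[\mathbf r_i,\mathbf o_j]$.

**Proposition 3.3 (Main Effect and Variance Estimators).** *For all fidelities $i,j$,*
$$\begin{aligned}\operatorname{Cov}[\mathbf Q_{i,\mathbf x}(\mathcal N),\mathbf Q_{j,\mathbf x}(\mathcal M)]=\frac P{N^2M^2}\Big[&(N-1)(M-1)\mathbf R_{ij}+(N-1)\mathbf S_{ji}^T\\&+(M-1)\mathbf S_{ij}+\mathbf O_{ij}+2(P-1)\mathbf U_{ij}\Big],\end{aligned}\tag{3.10}$$
$$\operatorname{Cov}[\mathbf Q_{i,\mathbf x}(\mathcal N),Q_{V,j}(\mathcal M)]=\frac{P(N-1)}{N^2M}\mathbf E_{ij}+\frac P{N^2M}\mathbf C_{ij}+\frac{2P(P-1)}{N^2M(M-1)}\mathbf U_{ij,0}.\tag{3.11}$$

*Proof.* Substituting $(\bar f_i)^2=(\bar\phi_i)^2+2\mu_i\bar f_i-\mu_i^2$ in (2.2) gives $Q_{i,u}=\bar r_{i,u}+\mu_i^2-(\bar\phi_i)^2$. Apply (3.1) and use $g_i=r_{i,u}-o_{i,u}+\mu_i^2$ to obtain
$$\mathbf Q_{i,\mathbf x}=\frac{(N-1)\bar{\mathbf r}_i+\bar{\mathbf o}_i}{N}-\frac{T_i}{N^2}\mathbf 1_I+\frac{N-1}N\mu_i^2\,\mathbf 1_I.\tag{3.12}$$
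The last term is constant. By (3.9), (3.12), and Proposition 3.1, the two covariances equal
$$\frac P{N^2M^2}\operatorname{Cov}\big[(N-1)\mathbf r_i+\mathbf o_i,\ (M-1)\mathbf r_j+\mathbf o_j\big]+\frac{2P(P-1)}{N^2M^2}\mathbf U_{ij}$$
and
$$\frac P{N^2M}\operatorname{Cov}\big[(N-1)\mathbf r_i+\mathbf o_i,\ g_j\big]+\frac{2P(P-1)}{N^2M(M-1)}\mathbf U_{ij,0}.$$
By bilinearity, these are (3.10) and (3.11). ∎

*Remark.* The same proof covers vector-valued ME estimators, which [4] leaves for future work. Read the products in (2.2) and in $o_{i,u}$ as Kronecker products, and set
$$\mathbf r_{i,u}=\mathbf f_i\otimes\mathbf f_i(\mathbf y_u)-\mathbf f_i\otimes\boldsymbol\mu_i-\boldsymbol\mu_i\otimes\mathbf f_i.$$
Then $\mathbf Q_{i,u}=\bar{\mathbf r}_{i,u}+\boldsymbol\mu_i^{\otimes2}-(\bar{\boldsymbol\phi}_i)^{\otimes2}$ and $\mathbf g_i=\mathbf r_{i,u}-\mathbf o_{i,u}+\boldsymbol\mu_i^{\otimes2}$, as before. Hence (3.10) and (3.11) hold for every $D$, with $2\mathbf U_{ij}$ replaced by $(\mathbf 1_I\mathbf 1_I^T)\otimes\mathbf V_{ij}$ and $2\mathbf U_{ij,0}$ by $\mathbf 1_I\otimes\mathbf V_{ij}$.

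### 3.4. Discrepancies

Each formula in Propositions 3.2 and 3.3 is a linear combination of matrices that do not depend on the sample sets. The sets enter only through scalar coefficients $\kappa(\mathcal N,\mathcal M)$, such as $P/(NM)$.

**Proposition 3.4 (Covariances involving Discrepancies).** *Each block of $\operatorname{Cov}[\boldsymbol\Delta_i,\boldsymbol\Delta_j]$ is obtained from the corresponding formula for fidelities $i,j$ by replacing every coefficient $\kappa$ with*
$$\kappa(\mathcal Z_i^*,\mathcal Z_j^*)-\kappa(\mathcal Z_i^*,\mathcal Z_j)-\kappa(\mathcal Z_i,\mathcal Z_j^*)+\kappa(\mathcal Z_i,\mathcal Z_j).\tag{3.13}$$
*Each block of $\operatorname{Cov}[\mathbf Q_0(\mathcal Z_0),\boldsymbol\Delta_i]$ is obtained from the formula for fidelities $0,i$ by replacing every $\kappa$ with*
$$\kappa(\mathcal Z_0,\mathcal Z_i^*)-\kappa(\mathcal Z_0,\mathcal Z_i).\tag{3.14}$$

*Proof.* Insert (2.3) and use bilinearity of the covariance. ∎

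This last step is the same as in [4]. Appendix A matches (3.13) and (3.14) to the coefficient names used there.

## 4. Synthetic Example

The following check is not part of the proof. Let $I=D=1$ and $f_i(x)=f_j(x)=x$, where $x$ is Bernoulli with mean $\theta$ and variance $v=\theta(1-\theta)$. Then $y_1=x$, so $r_{i,1}=(1-2\theta)x$ and $o_{i,1}=0$. For $\mathcal N=\{1,2\}$ and $\mathcal M=\{1,2,3\}$, formula (3.10) gives
$$\frac2{36}\big[2(1-4v)v+2v^2\big]=\frac{v(1-3v)}9.$$

Directly, the first estimator equals $1/4$ when the first two samples differ, which has probability $2v$. The second equals $2/9$ on the larger event that the three samples are not all equal, which has probability $3v$. Each vanishes outside its event. Their covariance is $(2v-6v^2)/18$, in agreement with the formula.

## 5. Conclusion

All covariance expressions of [4] follow from the expansion (3.1) and the observation that centered summands are uncorrelated unless they use the same samples. The proof also explains their common shape. Each has a term proportional to $P$, coming from shared samples, and at most one term proportional to $P(P-1)$, coming from shared pairs. The second term always involves $\mathbf V_{ij}$ because the variance and ME estimators contain the same pair sum.

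## Appendix A. Correspondence with Previous Notation

Table 2 lists the name that [4] gives to each coefficient of Proposition 3.4. Some letters are reused in [4] for different estimators, and $\mathcal Z_0^*$ there means $\mathcal Z_0$.

*Table 2. Coefficients in the ten discrepancy propositions of [4].*

| Propositions of [4] | Matrix | $\kappa$ | Name of (3.13) | Name of (3.14) |
|---|---|---|---|---|
| 3.2, 3.3, 3.5, 3.6, 3.8, 3.9 | $\mathbf A,\mathbf B,\mathbf W$ | $P/(NM)$ | $F_{ij}$ | $G_i$ |
| 3.5, 3.6 | $\mathbf V$ | $P(P-1)/[N(N-1)M(M-1)]$ | $H_{ij}$ | $J_i$ |
| 3.11, 3.12 | $\mathbf O$ | $P/(N^2M^2)$ | $F_{ij}$ | $V_i$ |
| 3.11, 3.12 | $\mathbf R$ | $P(N-1)(M-1)/(N^2M^2)$ | $G_{ij}$ | $W_i$ |
| 3.11, 3.12 | $\mathbf S^T$ | $P(N-1)/(N^2M^2)$ | $H_{ij}$ | $X_{i0}$ |
| 3.11, 3.12 | $\mathbf S$ | $P(M-1)/(N^2M^2)$ | $H_{ji}$ | $X_{0i}$ |
| 3.11, 3.12 | $\mathbf U$ | $2P(P-1)/(N^2M^2)$ | $J_{ij}$ | $Z_i$ |
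| 3.14, 3.15 | $\mathbf E$ | $P(N-1)/(N^2M)$ | $F_{ij}$ | $L_{0i}$ |
| 3.14, 3.15 | $\mathbf C$ | $P/(N^2M)$ | $G_{ij}$ | $I_{0i}$ |
| 3.14, 3.15 | $\mathbf U_{\cdot,0}$ | $2P(P-1)/[N^2M(M-1)]$ | $H_{ij}$ | $J_{0i}$ |

For the opposite off-diagonal block in [4, Prop. 3.15], exchange $N$ and $M$ in the last three rows. Then (3.14) gives $L_{i0}$, $I_{i0}$, and $J_{i0}$.
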